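\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\X}{\mathcal X}
\newcommand{\Oh}{\mathcal O}

\title{Elementary Regret Bounds for Bayesian Optimisation\\ in Unknown Search Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian optimisation can work without a known search space by letting a box grow over time. Tran-The et al.\ (2020) bounded the regret of two such algorithms, HuBO and HD-HuBO, through spectral estimates of the information gain. We give a proof by counting queries in small cells, with no information gain, eigenvalues or derivative assumption. A second short argument, using Hadamard's inequality and one Taylor expansion, gives rates against the best point of the current box, which is a harder benchmark. HD-HuBO needs no separate regret analysis, because its random hypercubes eventually cover the box. We also repair the original statement. Its prior almost surely has no global maximiser, so we allow an arbitrary comparison point. We prove every case of the resulting statement except the Mat\'ern case with linear or faster volume growth, which we show to be false.
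\end{abstract}

\section{Introduction}
Bayesian optimisation (BO) maximises an expensive function from a small number of noisy evaluations. It usually searches a box chosen in advance, and a poorly chosen box excludes the good solutions. The HuBO algorithm of \citet{tran} avoids this by lengthening the box by a multiple of $t^\alpha$ at iteration $t$, where $-1\le\alpha<0$. In dimension $d$ the volume then grows like $t^\theta$, up to logarithms, with
\[
\theta=(\alpha+1)d .
\]
The main result of that paper, its Theorem 2, concerns a function drawn from a stationary Gaussian process (GP). It bounds the cumulative regret against the optimum $x^*$, with probability greater than $1-\delta$, by
\begin{equation}\label{eq:claim}
\Oh^*\big(T^{\frac{\theta+1}{2}}\big)\ \text{ for squared exponential (SE) kernels},\qquad
\Oh^*\big(T^{\frac{d^2(\alpha+2)+d}{4\nu+2d(d+1)}}\big)\ \text{ for Mat\'ern kernels}.
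\end{equation}

This statement needs care. A draw from either prior is almost surely unbounded above on $\R^d$ (Lemma~\ref{lem:unbounded}). If $x^*$ must be a global maximiser, the theorem is therefore vacuous. We drop that requirement and let $x^*$ be \emph{any} point of $\R^d$, possibly depending on the function. For instance, it may be the maximiser over an arbitrarily large region unknown to the algorithm. This strengthens the statement and gives it content.

Our contributions are the following.
\begin{itemize}
\item We prove \eqref{eq:claim} by a counting argument, for SE kernels with every $\alpha$ and for Mat\'ern kernels with $\theta<1$ (Theorem~\ref{thm:main}). The remaining case, Mat\'ern with $\theta\ge1$, holds only in the vacuous reading: the regret can be linear there (Proposition~\ref{prop:linear}).
\item The counting argument takes advantage of the unboundedness of the function. We therefore give a second proof that does not. It bounds the non-negative regret against the best point of the current box, with the same SE rate and an explicit Mat\'ern rate (Theorem~\ref{thm:moving}).
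\item We carry both results over to the high dimensional variant HD-HuBO with a single union bound (Theorems~\ref{thm:cover} and~\ref{thm:hd}).
\end{itemize}

\section{Related Work}
Growing search spaces were used by \citet{shahriari}, and \citet{ha} gave a guarantee of approximate optimality for one such scheme. For the bounds \eqref{eq:claim} we know of no proof other than that of \citet{tran}. It adapts Theorem 5 of \citet{srinivas} to a growing domain. That theorem rests on submodularity, on a comparison of matrix and operator spectra, and on the eigenvalue estimates of \citet{seeger}.

Information gain on a fixed domain is now better understood. \citet{vakili} split the kernel into a low-rank part and a small remainder, assuming uniformly bounded eigenfunctions. \citet{janz} obtain sharp rates without that assumption, using sampling inequalities for Mat\'ern kernels and Chebyshev expansions for SE kernels. These results could be substituted into the original analysis, but the proof would then depend on their approximation theory. Our proofs use no result about information gain.

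Several of our tools are borrowed, and we reprove them. The optimism argument, the grid in Section~\ref{app:moving}, and the link between posterior variances and a determinant come from \citet{srinivas}. Bounding a posterior variance by the number of nearby queries appears in \citet{shekhar}, and uniform partitions are classical for continuum-armed bandits \citep{kleinberg}. Lemma~\ref{lem:taylor} follows the low-rank principle of \citet{vakili} and \citet{janz}. It is close to the local Mat\'ern bounds that \citet{wangzhang}, \citet{maran} and \citet{wang} derive by approximating Fourier features. What we add is the reduction of \eqref{eq:claim} to counting, the covering argument for HD-HuBO, and the threshold $\theta=1$.

\section{Preliminaries}
Let $f\sim\mathcal{GP}(0,k)$ be a continuous process on $\R^d$, where $k$ is an SE kernel or a Mat\'ern kernel of smoothness $\nu>0$. After rescaling, $k(x,x)=1$. Both kernels are positive and decay at least exponentially with distance. Both have the form
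\[
k(x,x')=\int e^{i\omega\cdot(x-x')}\,d\rho(\omega)
\]
for a probability measure $\rho$. This measure is Gaussian in the SE case, and has density proportional to $(c+\|\omega\|^2)^{-\nu-d/2}$, with $c>0$, in the Mat\'ern case \citep[Section 4.2]{rasmussen}. In particular, $\rho$ has a finite moment of some order $p\in(0,1]$. Since $1-\cos u\le2|u|^p$,
\begin{equation}\label{eq:holder}
\mathbb E\big(f(x)-f(x')\big)^2=2-2k(x,x')\le C\|x-x'\|^p .
\end{equation}

After finitely many initial observations, iteration $t$ chooses $x_t$ and observes $y_t=f(x_t)+\epsilon_t$, with independent noise $\epsilon_t\sim\mathcal N(0,\sigma^2)$, $\sigma>0$. Given all that the algorithm knows when it chooses $x_t$, the value $f(x)$ has law $\mathcal N(\mu_{t-1}(x),\sigma_{t-1}^2(x))$. We write
\[
u_t(x)=\mu_{t-1}(x)+\sqrt{\beta_t}\,\sigma_{t-1}(x),\qquad w_t=\sigma_{t-1}(x_t)\le1 .
\]
The number $w_t$ is a function of the query locations alone. For fixed locations, $w_t^2$ is the least mean squared error of a linear predictor of $f(x_t)$ from the earlier observations. Bounds on $w_t$ proved for every fixed sequence of locations thus also hold for adaptive queries.

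\paragraph{Cumulative Regret:} For $x^*\in\R^d$, put $R_T=\sum_{t\le T}(f(x^*)-f(x_t))$. The notation $\Oh^*$ hides a fixed power of $\log(eT)$ and a finite constant independent of $T$. As in \citet{tran}, the constant in a regret bound may depend on the realisation, and it absorbs any finite number of early iterations. Our bounds hold almost surely. For any random choice of $x^*$, taking a quantile of the constant gives a deterministic bound that holds for all $T$ with probability greater than $1-\delta$.

\section{Problem Setup and HuBO Algorithm}
HuBO starts from a box $[a,b]^d$. Its search space $\X_t$ at iteration $t$ is an axis-parallel cube of side
\[
\ell_t=(b-a)\Big(1+\sum_{j\le t}j^\alpha\Big),\qquad -1\le\alpha<0 .
\]
The centre is chosen from past data and lies in a fixed bounded set. The rule for choosing it plays no role here. The query $x_t$ maximises $u_t$ over $\X_t$.

All we require of the weights $\beta_t\ge0$ is
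\begin{equation}\label{eq:beta}
\beta_t=\Oh(\log t),\qquad \sum_t t^{2d}e^{-\beta_t/2}<\infty .
\end{equation}
The original choice is $\beta_t=2\log(4\pi_t/\delta)+4d\log(c\,t\ell_t)$, where $c>0$ is a constant and $\sum_t\pi_t^{-1}=1$. As in the original proof, $\log\pi_t=\Oh(\log t)$, for example $\pi_t=\pi^2t^2/6$. Then $t^{2d}e^{-\beta_t/2}=\Oh(1/\pi_t)$, so \eqref{eq:beta} holds.

\subsection{Convergence Analysis of HuBO Algorithm}
We first record the geometry of the boxes. Proofs not given in the main text are in the Supplementary Material.

\begin{theorem}[Reachability]\label{thm:reach}
Every point of $\R^d$ lies in $\X_t$ for all large $t$. Moreover, $\X_1,\dots,\X_T$ lie in a deterministic ball $\mathcal C_T$ about the origin, of radius $1\le L_T=\Oh^*(T^{\theta/d})$.
\end{theorem}
\begin{proof}
The centres are bounded, and $\sum_{j\le t}1/j\le\sum_{j\le t}j^\alpha\le t^{\alpha+1}\sum_{j\le t}1/j$.
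\end{proof}

\begin{theorem}[Cumulative Regret of HuBO]\label{thm:main}
Almost surely, for every $x^*\in\R^d$,
\begin{itemize}
\item $R_T\le\Oh^*\big(T^{\frac{(\alpha+1)d+1}{2}}\big)$ if $k$ is an SE kernel;
\item $R_T\le\Oh^*\big(T^{\frac{d^2(\alpha+2)+d}{4\nu+2d(d+1)}}\big)$ if $k$ is a Mat\'ern kernel and $\theta<1$.
\end{itemize}
In fact, if $\theta<1$, then $R_T\le0$ for all large $T$, for both kernels.
\end{theorem}

The reason is that, for $\theta<1$, there are far more queries than small cells. Most queries fall in a cell that has been visited often, where the posterior variance is small. The algorithm then does as well on average as any fixed lattice point, and some lattice point is better than $x^*$.

A harder benchmark moves with the box:
\[
\overline R_T=\sum_{t\le T}\Big(\max_{\X_t}f-f(x_t)\Big).
\]
Every term is non-negative, and Theorem~\ref{thm:reach} gives $R_T\le\overline R_T+\Oh(1)$ for every $x^*$. For this benchmark we use the derivative assumption of \citet{tran}: $f$ is differentiable and there are $s_1,s_2>0$ with
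\begin{equation}\label{eq:deriv}
\mathbb P\Big[\sup_{x\in\X}|\partial_i f(x)|>L\Big]\le s_1e^{-(L/s_2)^2}\qquad(L>0,\ 1\le i\le d).
\end{equation}
Their theorem leaves $\X$ unspecified. We need \eqref{eq:deriv} only for one cube $\X$ of positive side.

\begin{theorem}[Regret Against the Current Box]\label{thm:moving}
Under \eqref{eq:deriv}, almost surely,
\begin{itemize}
\item $\overline R_T\le\Oh^*\big(T^{\frac{\theta+1}{2}}\big)$ if $k$ is an SE kernel;
\item $\overline R_T\le\Oh^*\big(T^{\frac12+\frac{d+2\nu\theta}{4\nu+2d}}\big)$ if $k$ is a Mat\'ern kernel.
\end{itemize}
\end{theorem}

\paragraph{Sub-linear Regret} Both exponents are below one exactly when $\theta<1$, that is, when $\alpha<-1+1/d$. This range cannot be enlarged.

\begin{proposition}\label{prop:linear}
Assume \eqref{eq:deriv}. Suppose that $\theta>1$, or that $\theta=1$ and $b-a$ is sufficiently large. Let $x^*$ maximise $f$ over $[-r,r]^d$. Then, for both kernels, $\mathbb P[\liminf_T R_T/T>0]\to1$ as $r\to\infty$.
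\end{proposition}

\section{HD-HuBO Algorithm in High Dimensions}
HD-HuBO draws $N_t=N_0\lceil t^\lambda\rceil$ independent uniform points of $\X_t$, where $N_0\ge1$, and places an axis-parallel cube of fixed side $l_h>0$ around each. It maximises $u_t$ over the part $\mathcal H_t$ of $\X_t$ covered by these cubes. Its weights are $\beta_t=2\log(\pi^2t^2/\delta)+2d\log(c\,t^2)$ for a constant $c>0$, and they satisfy \eqref{eq:beta}. Like \citet{tran}, we assume $\lambda>\theta$.

\subsection{Convergence Analysis for HD-HuBO Algorithm}
The original analysis estimates the distance from $x^*$ to $\mathcal H_t$ and tracks the resulting error through the regret bound. That distance is eventually zero.

\begin{theorem}[Covering]\label{thm:cover}
Almost surely, $\mathcal H_t=\X_t$ for all large $t$.
\end{theorem}
\begin{proof}
Cut $\X_t$ into $n_t=\lceil2\ell_t/l_h\rceil^d=\Oh^*(t^\theta)$ equal cubic cells, of side at most $l_h/2$. A cell that contains a sampled point is covered by the cube around that point. Some cell is missed with probability at most $n_te^{-N_t/n_t}$. This is summable because $\lambda>\theta$, and the Borel--Cantelli lemma applies.
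\end{proof}

\begin{theorem}[Cumulative Regret of HD-HuBO]\label{thm:hd}
Theorems~\ref{thm:main} and~\ref{thm:moving} and Proposition~\ref{prop:linear} also hold for HD-HuBO.
\end{theorem}
\begin{proof}
Their proofs require of the queries only that $x_t\in\X_t$, and that almost surely $x_t$ maximises $u_t$ over $\X_t$ for all large $t$. Theorem~\ref{thm:cover} provides this.
\end{proof}
In the cases covered by Theorem~\ref{thm:main}, this gives Theorem 4 of \citet{tran} without its additional $\lambda$-dependent term.

\section{Discussion}
\paragraph{On the Mat\'ern exponent} Propositions 1 and 2 of \citet{tran} lead to the Mat\'ern exponent in \eqref{eq:claim} plus $1/2$. Theorem~\ref{thm:main} covers both versions when $\theta<1$. Restoring the $1/2$ does not rescue the case $\theta\ge1$. Take $d=2$, $\nu=5/2$ and $\alpha=-0.45$. Assumption \eqref{eq:deriv} holds for $\nu>2$ \citep{srinivas}, and both exponents are below one. Yet $\theta=1.1$, so Proposition~\ref{prop:linear} gives linear regret.

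\paragraph{On priors with a global maximiser} The proof of Theorem~\ref{thm:moving} also allows a known Lipschitz prior mean, which leaves the variances unchanged and adds a constant to the Lipschitz bound on $f$. If the mean decays fast enough for a global maximiser $x^*$ to exist, the same rates bound the regret against it.

\paragraph{On the constants} Our bounds describe growth in $T$. The time needed to reach $x^*$, or for $\mathcal H_t$ to fill $\X_t$, can be very long, and it is hidden in the constants.

\section{Conclusion}
The regret bounds for HuBO follow from optimism and a count of queries per cell. One determinant inequality gives rates against the best point of the current box, and a covering argument handles HD-HuBO. For both kernels, the threshold for sub-linear regret is linear growth of the volume.

\section*{Broader Impact Statement}
This work is theoretical. It identifies the expansion rates for which two existing algorithms carry a guarantee.

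\newpage
\appendix
\section*{Supplementary Material}
Sections~\ref{app:aux} and~\ref{app:main} contain the whole proof of Theorem~\ref{thm:main}. Section~\ref{app:moving} proves Theorem~\ref{thm:moving} and takes only Lemma~\ref{lem:optimism} from them. Section~\ref{app:linear} gives the counterexample, on which no upper bound depends.

\section{Auxiliary Results}\label{app:aux}
\begin{lemma}[Optimism]\label{lem:optimism}
Let $G_t$ be a set of at most $t^{2d}$ points, determined by the history before $y_t$ is observed. Almost surely, for all large $t$ and all $q\in G_t\cap\X_t$,
\[
f(q)\le u_t(q)\le u_t(x_t)\le f(x_t)+2\sqrt{\beta_t}\,w_t .
\]
\end{lemma}
\begin{proof}
Condition on that history. By the Gaussian tail bound, the inequality $|f-\mu_{t-1}|\le\sqrt{\beta_t}\,\sigma_{t-1}$ fails somewhere on $G_t\cup\{x_t\}$ with probability at most $2(t^{2d}+1)e^{-\beta_t/2}$. By \eqref{eq:beta} and Borel--Cantelli, it fails for only finitely many $t$. This gives the outer inequalities, and the choice of $x_t$ gives the middle one.
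\end{proof}

\begin{lemma}[Averaging]\label{lem:average}
If $x_t$ and $j\ge1$ earlier queries lie in a cube of side $h$, then $w_t^2\le C'h^p+\sigma^2/j$, where $C'$ depends only on $k$ and $d$.
\end{lemma}
\begin{proof}
Predict $f(x_t)$ by the mean of those $j$ observations. By \eqref{eq:holder} and convexity, the variation of $f$ contributes at most $C(\sqrt d\,h)^p$ to the mean squared error. The independent noise contributes $\sigma^2/j$.
\end{proof}

\begin{lemma}\label{lem:unbounded}
Almost surely, $\sup_{q\in\Z^d}f(q)=\infty$.
\end{lemma}
\begin{proof}
As $n$ lattice points move apart, the values of $f$ at them converge in law to independent standard normals. Hence $\mathbb P[\sup_q f(q)\le M]\le\mathbb P[\mathcal N(0,1)\le M]^n$ for all $M$ and $n$. Let $n\to\infty$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
Apply Theorem~\ref{thm:reach} and Lemma~\ref{lem:optimism} with $G_t=\{q\}$ to each of the countably many $q\in\Z^d$. Almost surely, for each such $q$,
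\begin{equation}\label{eq:fixed}
f(q)-f(x_t)\le2\sqrt{\beta_t}\,w_t\qquad\text{for all large }t.
\end{equation}
Taking $q=0$ and using $w_t\le1$ gives $R_T\le\Oh^*(T)$ for every $x^*$. This proves the SE bound when $\theta\ge1$.

Now let $\theta<1$ and put $\eta=(1-\theta)/(p+d)>0$. Cover $\mathcal C_T$ by $N=\Oh^*(T^{\theta+d\eta})$ disjoint cubic cells of side $T^{-\eta}$. Use $w_t\le1$ for the first query in each cell and Lemma~\ref{lem:average} for the others. Since $\theta+d\eta=1-p\eta$,
\[
\sum_{t\le T}w_t^2\le C'T^{1-p\eta}+N\Big(1+\sum_{j\le T}\frac{\sigma^2}{j}\Big)=\Oh^*(T^{1-p\eta}).
\]
By Cauchy--Schwarz, $\sum_{t\le T}\sqrt{\beta_t}\,w_t=o(T)$. Averaging \eqref{eq:fixed} and using Lemma~\ref{lem:unbounded},
\[
\liminf_{T\to\infty}\frac1T\sum_{t\le T}f(x_t)\ge\sup_{q\in\Z^d}f(q)=\infty .
\]
Thus, for every $x^*$, we have $R_T\le0$ for all large $T$. So $\sup_TR_T<\infty$, which implies both bounds. \qed

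\section{Proof of Theorem \ref{thm:moving}}\label{app:moving}
We replace the count of cells by a count of monomials.

\begin{lemma}\label{lem:taylor}
If $\|x_1\|,\dots,\|x_T\|\le L$, then for every integer $m\ge1$,
\[
\frac{1}{1+\sigma^2}\sum_{t\le T}w_t^2\le m^d\log\Big(1+\frac T{\sigma^2}\Big)+\frac{T}{\sigma^2}\Big(4^{-m}+\rho\Big\{\|\omega\|>\frac m{6L}\Big\}\Big).
\]
\end{lemma}
\begin{proof}
Discard the initial observations, which can only increase each $w_t$. Let $K=[k(x_s,x_t)]_{s,t\le T}$. Gram--Schmidt applied to $y_1,\dots,y_T$ gives $\det(K+\sigma^2I)=\prod_t(\sigma^2+w_t^2)$.

Let $V\subseteq\R^T$ consist of the vectors $(P(x_t))_{t\le T}$, where $P$ is a real polynomial of degree less than $m$. Its dimension $n$ is at most $m^d$. Take an orthonormal basis $v_1,\dots,v_T$ of $\R^T$ whose first $n$ vectors span $V$. The determinant of a positive definite matrix is at most the product of its diagonal entries (Hadamard's inequality). In this basis, and since $v_j^\top Kv_j\le\operatorname{tr}K=T$, we get
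\[
\sum_{t}\log\Big(1+\frac{w_t^2}{\sigma^2}\Big)
\le\sum_{j}\log\Big(1+\frac{v_j^\top Kv_j}{\sigma^2}\Big)
\le m^d\log\Big(1+\frac T{\sigma^2}\Big)+\frac1{\sigma^2}\sum_{j>n}v_j^\top Kv_j .
\]
The left side is at least $\sum_tw_t^2/(1+\sigma^2)$, because $\log(1+u)\ge u/(1+u)$ and $w_t\le1$.

Put $e_\omega=(e^{i\omega\cdot x_t})_{t\le T}$. Then $K=\int e_\omega e_\omega^*\,d\rho$, so
\[
\sum_{j>n}v_j^\top Kv_j=\int\operatorname{dist}(e_\omega,V+iV)^2\,d\rho(\omega).
\]
The integrand never exceeds $\|e_\omega\|^2=T$. If $\|\omega\|\le m/(6L)$, the Taylor polynomial of $x\mapsto e^{i\omega\cdot x}$ of degree $m-1$ has error at most $(m/6)^m/m!\le(e/6)^m\le2^{-m}$ at each $x_t$. The integrand is then at most $T4^{-m}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:moving}]
The ball $\mathcal C_t$ is covered by $\Oh(t^d)$ translates of the cube in \eqref{eq:deriv}, and $\sum_tt^de^{-(\log t/s_2)^2}<\infty$. By stationarity and Borel--Cantelli, almost surely
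\begin{equation}\label{eq:lip}
\max_i\sup_{\mathcal C_t}|\partial_if|\le\log t\qquad\text{for all large }t.
\end{equation}
Cut $\X_t$ into $t^{2d}$ equal cubes and let $G_t$ be the set of their centres. Lemma~\ref{lem:optimism} and \eqref{eq:lip} give, for all large $t$,
\[
\max_{\X_t}f-f(x_t)\le2\sqrt{\beta_t}\,w_t+d\,\ell_t\,t^{-2}\log t .
\]
The last term is summable because $\alpha<0$. By Cauchy--Schwarz,
\[
\overline R_T\le\Oh(1)+\Oh^*\big(\sqrt{TW_T}\big),\qquad W_T=\sum_{t\le T}w_t^2 .
\]
For $T\ge2$ and $S\ge1$, Lemma~\ref{lem:taylor} with $L=L_T$ and $m=\lceil6L_TS\log T\rceil$ yields
\[
W_T\le\Oh^*\big(T^\theta S^d+T\rho\{\|\omega\|>S\log T\}\big).
\]
\begin{itemize}
\item For SE kernels take $S=1$. The Gaussian tail is $\Oh(1/T)$, so $W_T=\Oh^*(T^\theta)$.
\item For Mat\'ern kernels the tail is $\Oh(S^{-2\nu})$. If $\theta\le1$, take $S=T^{(1-\theta)/(2\nu+d)}$ to get $W_T=\Oh^*(T^{(d+2\nu\theta)/(2\nu+d)})$. If $\theta>1$, this bound follows from $W_T\le T$.\qedhere
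\end{itemize}
\end{proof}

\section{Proof of Proposition \ref{prop:linear}}\label{app:linear}
We show that $M=\limsup_T\frac1T\sum_{t\le T}f(x_t)<\infty$ almost surely. This suffices, since $\liminf_TR_T/T=f(x^*)-M$, and $f(x^*)\to\infty$ as $r\to\infty$ by Lemma~\ref{lem:unbounded}.

Let $A=\sum_{z\in\Z^d}k(0,z)<\infty$. If $\theta=1$, we assume $(b-a)^d>300A$. Note that $\theta\ge1$ and $\alpha<0$ force $d\ge2$. The estimates below hold almost surely for all large $t$.

Let $y$ be the vector of the $n=t+\Oh(1)$ observations made before iteration $t$, let $K$ be their kernel matrix, and put $\xi=(K+\sigma^2I)^{-1/2}y$. By the Cholesky factorisation, $\|\xi\|^2$ is the sum of the squares of the $n$ standardised one-step prediction errors. Each error is standard normal given the past, so they are independent, and $\|\xi\|^2/t\to1$.

\paragraph{Some point is almost unexplored.}
Let $Z=\X_t\cap\Z^d$. As $\ell_t\ge(b-a)t^{\theta/d}$, we have $|Z|\ge(\ell_t-1)^d\ge300At$. Let $K_Z$ be the kernel matrix of $Z$, let $Q$ be the kernel matrix between $Z$ and the observed locations, and put $B=Q(K+\sigma^2I)^{-1/2}$. On $Z$, the posterior mean is $B\xi$ and the posterior covariance is $K_Z-BB^\top\succeq0$. In operator norm, therefore, $\|B\|^2\le\|K_Z\|\le A$, the last step by row sums. Since $B$ has $n$ columns,
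\[
\sum_{z\in Z}\big(1-\sigma_{t-1}^2(z)+\mu_{t-1}(z)^2\big)=\operatorname{tr}(BB^\top)+\|B\xi\|^2\le A(n+\|\xi\|^2)\le3At .
\]
Some summand is at most $0.01$. Hence $u_t(x_t)\ge\sqrt{0.99\beta_t}-0.1\ge0.99\sqrt{\beta_t}$.

\paragraph{Every late query has large variance.}
Since $L_t\log t=o(t)$, the ball $\mathcal C_t$ has a deterministic $(1/\log t)$-net of $\Oh(t^d)$ points. The probability that $f$ exceeds $\sqrt{(2d+3)\log t}$ on this net is $\Oh(t^{-3/2})$, which is summable. By \eqref{eq:lip},
\[
f(x_t)\le\sqrt{(2d+3)\log t}+d\le0.95\sqrt{\beta_t}.
\]
Here we used $\beta_t\ge4d\log t$, which follows from \eqref{eq:beta}, and $(2d+3)/(4d)\le7/8<0.95^2$. The last inequality of Lemma~\ref{lem:optimism} now gives $w_t\ge0.02$.

\paragraph{The average value stays bounded.}
Partition $\R^d$ into cubic cells of side $h$, where $C'h^p=10^{-4}$. By Lemma~\ref{lem:average}, a late query cannot fall in a cell that already holds more than $10^4\sigma^2$ queries. The number of observations per cell is therefore bounded, uniformly over cells and time. Since $k$ decays exponentially, the row sums of $K$ are bounded too, so
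\[
\|y\|^2\le\|K+\sigma^2I\|\,\|\xi\|^2=\Oh(t).
\]
Cauchy--Schwarz gives $\sum_{s<t}y_s=\Oh(t)$, and the law of large numbers gives $\sum_{s<t}\epsilon_s=o(t)$. Thus $M<\infty$. \qed

\end{document}
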